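# WPoSI: Whitened Variances for False Coverage Rate Control on Projection-Based Coefficients after Arbitrary Selection in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-selection inference (PoSI) for projection-based coefficients is commonly protected against arbitrary selection by simultaneous coverage. When $m$ of $p$ features are selected, this can inflate intervals by a factor of order $\sqrt{m\log(p/m)}$. We ask how much inflation remains if only the false coverage rate (FCR) must be controlled at level $q$. We assume a fixed design and independent Gaussian errors with known variance.

Under the sparse Riesz condition, we determine the worst-case inflation up to absolute constants, for $p\ge4m$ and $1/m\le q\le1/10$. For fixed $q$ and a fixed eigenvalue ratio, it has order $\sqrt{\log(p/m)}$.

For general designs we propose WPoSI (whitened post-selection inference), which controls the FCR in finite samples under every rule that selects linearly independent features. For fixed $q$, its $j$th interval has length $O(\sigma\sqrt{v_j\log(ep/m)})$. The *whitened variances* $v_j$ solve a convex program in the selected Gram matrix. Conversely, for every positive definite Gram matrix, every $p\ge2m$ and every $\epsilon\in(0,1]$, we construct a design on which these lengths are necessary up to constants depending on $q$ and $\epsilon$. For some mean and some rule selecting that Gram matrix, any procedure valid under all selection rules needs them for all but an expected fraction $2q+\epsilon$ of the features.

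## 1 Introduction

Analysts often try several regression models and report intervals for the one they keep. The search may be too informal to describe, so it is useful to have intervals that are valid however the model was chosen.

We observe
$$y=\mu+\sigma Z,\qquad Z\sim\mathcal N(0,I_n),$$
together with a fixed design $X\in\mathbb R^{n\times p}$. The noise level $\sigma$ is known, and $p>n$ is allowed. A *model* is a nonempty set $M$ of linearly independent columns. Write
$$G_M=X_M^\top X_M,\qquad \beta^\dagger_M=G_M^{-1}X_M^\top\mu,\qquad \hat\beta_M=G_M^{-1}X_M^\top y .$$
In the terminology of Wang et al. (2026), $\beta^\dagger_M$ is the *projection-based target*. If $\mu=X\beta^*$, the subvector $\beta_M^*$ is the *population-based target*.

A *selection rule* $\hat{\mathcal S}$ is a model, or the empty set, chosen from $y$ and independent randomization. For a family of intervals $\mathrm{CI}_{j,M}$, define
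$$\mathrm{FCR}^\dagger=\mathbb E\left[\frac{|\{j\in\hat{\mathcal S}:\beta^\dagger_{j,\hat{\mathcal S}}\notin \mathrm{CI}_{j,\hat{\mathcal S}}\}|}{|\hat{\mathcal S}|\vee1}\right].$$
We call the family *universally valid at level $q$* if $\mathrm{FCR}^\dagger\le q$ for every selection rule and every $\mu=X\beta^*$. It may depend on all of $X$ and $y$, and on independent randomization.

Universal PoSI (UPoSI) covers all coefficients of all models simultaneously (Berk et al., 2013; Kuchibhotla et al., 2020). For models of size $m$ and a small restricted isometry constant $\delta$, Bachoc et al. (2018) bound its multiplier by a constant times
$$\sqrt{\log p}+\delta\sqrt{m\log(ep/m)}. \tag{1}$$
They also give matching lower bounds in many regimes. Locally simultaneous inference reduces the cost when few models are plausible under a specified rule (Zrnic and Fithian, 2024).

Exact PoSI conditions on the selection event of a specified rule (Lee et al., 2016). After the LASSO with Gaussian designs and $p\asymp n$, its intervals are typically of order $\sqrt n$ times longer than unadjusted ones (Ota, 2027).

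The FCR was introduced by Benjamini and Yekutieli (2005). Their adjustment uses the level $qm/p$ when $m$ of $p$ fixed parameters are reported. Xu et al. (2024) extend it, through e-values, to arbitrary dependence and selection. Projection-based targets, however, change with the model. There are $m\binom pm$ of them at size $m$, so these adjustments again give a multiplier of order $\sqrt{m\log(ep/m)}$.

Wang et al. (2026) propose TwinPoSI, which expands initial intervals by a common amount to control the FCR for population-based targets. They also report $\mathrm{FCR}^\dagger$, and they find that UPoSI is far wider. That comparison changes the target, the coverage criterion and the class of selection rules together.

In this paper we change only the criterion, and ask: **how short can intervals for projection-based targets be if they must control the FCR under every selection rule?** The answer is the Benjamini–Yekutieli order $\sqrt{\log(ep/m)}$, applied to whitened standard errors in place of the usual ones. Whitening also underlies fixed-design knockoffs (Barber and Candès, 2015), and Li and Fithian (2021) show that it can make that method powerless. Here we show that, in the worst case over designs, no universally valid method avoids its cost.

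Section 2 gives the FCR counterpart of (1). Section 3 defines WPoSI. Section 4 establishes its validity and the lower bound, and Section 5 discusses limitations. Proofs are in the appendices. Throughout, $z_x=\Phi^{-1}(x)$ and $L=\log(ep/m)$.

## 2 Relationship Between Simultaneous Coverage and FCR Control

### 2.1 The FCR Constant Under the Sparse Riesz Condition

Let
$$t_{j,M}=\frac{\hat\beta_{j,M}-\beta^\dagger_{j,M}}{\sigma\sqrt{(G_M^{-1})_{jj}}}.$$
These statistics depend only on $Z$. The smallest multiplier of the usual standard errors that controls $\mathrm{FCR}^\dagger$ for all rules selecting $m$ features is
$$K(X,m,q)=\inf\left\{K\ge0:\ \mathbb E\max_{|M|=m}\frac{|\{j\in M:|t_{j,M}|>K\}|}{m}\le q\right\}.$$
Indeed, the maximizing model is itself a selection rule when $\mu=0$.

The design satisfies the *sparse Riesz condition* of rank $m$ and ratio $\kappa$ if, for some $c>0$, every $m\times m$ principal submatrix of $X^\top X$ has its eigenvalues in $[c,c\kappa]$ (Zhang and Huang, 2008). Let $K^*$ be the supremum of $K(X,m,q)$ over such designs with $p$ columns and any number of rows.

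**Theorem 1.** *Let $p\ge4m$, $1/m\le q\le1/10$ and $\kappa\ge1$. Up to absolute constants,*
$$K^*\asymp\sqrt{\log\frac p{qm}}+\min\left\{\frac{\sqrt\kappa-1}{\sqrt q},\ \sqrt m\right\}\sqrt{L}. \tag{2}$$
*Moreover,*
$$z_{1-3qm/(2p)}\le K^*\le z_{1-qm/(4p)}+14(\sqrt\kappa-1)\sqrt{L/q}. \tag{3}$$

For nearly orthogonal designs, $\sqrt\kappa-1$ plays the role of $\delta$. Relaxing simultaneous coverage to FCR control therefore replaces $\sqrt m$ in (1) by $1/\sqrt q$.

If $(\sqrt\kappa-1)/\sqrt q\to0$ and $p/(qm)\to\infty$, then (3) gives $K^*\sim\sqrt{2\log(p/(qm))}$. This is the Benjamini–Yekutieli multiplier, including its leading constant. At the other extreme, once $\kappa\ge 4qm$, the worst-case order is $\sqrt{mL}$, which already suffices for simultaneous coverage.

### 2.2 An Example Where the Condition Number Is Not Informative

Theorem 1 concerns the worst design with a given eigenvalue ratio. For an individual model, neither this ratio nor the standard errors determine the necessary length.

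**Example 1.** Let $m\ge2$ and $u=m^{-1/2}(1,\dots,1)^\top$. Consider
$$G^+=I+(m-1)uu^\top,\qquad G^-=I-(1-1/m)uu^\top .$$
The first describes features with a common factor. The second describes features whose sum is nearly zero. Both have condition number $m$, and the diagonal entries of both inverses lie in $[1/2,2]$.

Nevertheless, for fixed $q$, the results of Section 4 show that length $O(\sigma\sqrt L)$ suffices whenever the selected Gram matrix is $G^+$. For $G^-$, with $q<1/2$ and $p\ge 2m$, length of order $\sigma\sqrt{mL}$ can be necessary.

## 3 The WPoSI Methodology

### 3.1 Overview of WPoSI

Choosing among $\binom pm$ models can displace the noise by a distance of order $\sqrt{mL}$. Simultaneous coverage must allow this whole displacement to fall on a single coefficient. FCR control only has to limit the number of coefficients that move far.

WPoSI starts from ordinary least squares intervals. It then widens each one by an amount that a displacement of this size can exceed for only a small fraction of the features. The expansions are feature-specific, an extension that Wang et al. (2026) suggest for their own method.

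### 3.2 Whitened Variances

**Definition 1.** For a positive definite $m\times m$ matrix $G$, let
$$D(G)=\arg\max\{\log\det D:\ D\text{ diagonal},\ 0\prec D\preceq G\}. \tag{4}$$
The *whitened variances* are $v_j(G)=1/D(G)_{jj}$.

Equivalently, add independent Gaussian noise to a vector with covariance $G^{-1}$ so that its coordinates become independent. The $v_j$ are the resulting variances when their product is as small as possible.

Problem (4) is a convex determinant maximization problem (Vandenberghe et al., 1998). Its constraint is the limit, as the number of copies grows, of the constraint for multiple knockoffs (Gimenez and Zou, 2019).

**Lemma 1.** *The maximizer $D=D(G)$ exists and is unique. Let $\Gamma=G^{-1}$, let $R$ be the correlation matrix of $\Gamma$, and put $H=D^{1/2}\Gamma D^{1/2}$.*

*(a) We have $0\prec H\preceq I$, and hence $v_j\ge\Gamma_{jj}$.*

*(b) There is a matrix $Y\succeq0$ with unit diagonal such that $HY=Y$.*

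*(c) We have*
$$\frac1m\sum_j \frac{v_j}{\Gamma_{jj}}\le\lambda_{\max}(R)\le\min\left\{m,\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)}\right\}.$$

In Example 1, symmetry and uniqueness give $D(G)=\lambda_{\min}(G)I$. Thus $v_j(G^+)=1$ and $v_j(G^-)=m$.

As another example, suppose $X^\top X=(\varrho^{|i-k|})_{i,k}$ with $|\varrho|<1$. By the Markov property, $R$ is tridiagonal for every model. Conjugating by alternating signs turns $R$ into $2I-R$, so $\lambda_{\max}(R)<2$. Whitening then at most doubles the variances on average, however close $|\varrho|$ is to one.

### 3.3 WPoSI Procedure

**Algorithm 1 (WPoSI).** The inputs are $y$, $X$, $\sigma$, a model $M$ of size $m$, and levels $\gamma,\alpha\in(0,1)$. For a target FCR level $q$, take $\gamma=\alpha=q/2$.

1. Compute $\hat\beta_M$, $\Gamma=G_M^{-1}$ and $v_j=v_j(G_M)$.
2. Set $r_m=\left[2\log\{m(m+1)\binom pm/\alpha\}\right]^{1/2}$.
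3. For $j\in M$, report
$$\mathrm{CI}_{j,M}=\hat\beta_{j,M}\pm\sigma\left\{z_{1-\gamma/8}\sqrt{\Gamma_{jj}}+r_m\sqrt{\frac{2v_j}{\gamma m}}\right\}. \tag{5}$$

The procedure solves one $m\times m$ convex program. It does not enumerate models or rerun the selection.

## 4 Theoretical Properties of WPoSI

### 4.1 Finite-Sample FCR Control

**Theorem 2.** *For every design $X$ and every $\mu\in\mathbb R^n$, the intervals (5) satisfy, with probability at least $1-\alpha$,*
$$|\{j\in M:\beta^\dagger_{j,M}\notin\mathrm{CI}_{j,M}\}|\le\gamma|M|\qquad\text{for all models }M .$$
*Consequently, $\mathrm{FCR}^\dagger\le\gamma+\alpha$ under every selection rule. The same conclusions hold if $v_j$ is replaced by $1/D'_{jj}$ for any diagonal $D'$ with $0\prec D'\preceq G_M$, even one chosen after seeing $y$.*

Take $\gamma=\alpha=q/2$. Since $r_m^2\le2m\{2L+\log(2/q)\}$ and $\Gamma_{jj}\le v_j$, the lengths satisfy
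$$|\mathrm{CI}_{j,M}|\le C_q\,\sigma\sqrt{v_j(G_M)\,L}, \tag{6}$$
where $C_q$ depends only on $q$. By Lemma 1(c), the root mean square ratio of length to standard error is at most $C_q\sqrt{\lambda_{\max}(R)L}$. It is therefore bounded for a well-conditioned model containing a fixed fraction of the features. No condition on the unselected columns is needed.

### 4.2 Efficiency of Confidence Intervals

The proof of Theorem 2 uses only that $D\preceq G_M$, so (6) might appear wasteful. The next theorem shows that it has the right order for every Gram matrix, even against intervals that are not centered at least squares.

**Theorem 3.** *Let $G$ be any positive definite $m\times m$ matrix. Let $p\ge2m$, $d=\lfloor\log_2(p/m)\rfloor$ and $n\ge m(d+1)$. There is a design $X\in\mathbb R^{n\times p}$ with the following property.*

*For every family that is universally valid at level $q$ on $X$, and every $\epsilon\in(0,1]$, there are a mean $\mu=X\beta^*$ and a selection rule such that $G_{\hat{\mathcal S}}=G$ always and*
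$$\mathbb E\left[\frac1m\left|\left\{j\in\hat{\mathcal S}:\ |\mathrm{CI}_{j,\hat{\mathcal S}}|<(\epsilon/4)^4\,\sigma\sqrt{d\,v_j(G)}\right\}\right|\right]\le2q+\epsilon. \tag{7}$$

Since $L\le3d$, bounds (6) and (7) differ by a factor depending only on $q$ and $\epsilon$. The statement is informative when $2q+\epsilon<1$. An exceptional fraction cannot be avoided, because FCR control allows a small fraction of the intervals to be discarded.

In particular, consider a method that is universally valid on every design and whose lengths depend only on $(G_M,n,p,q,\sigma)$. For every $G$ and all $n,p$ as in Theorem 3, at least $(1-2q-\epsilon)m$ of its intervals are as long as those of WPoSI, up to that factor.

The design in Theorem 3 gives each feature $2^d$ knockoff-like copies. Choosing one copy of each feature always reproduces $G$. Lemma 1(b) supplies a direction in which a search among these copies moves most coefficients by order $\sigma\sqrt{dv_j}$ at once.

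## 5 Discussion

For projection-based targets, FCR control can remove the factor $\sqrt m$ paid by UPoSI while keeping protection against arbitrary selection. The saving depends on the selected Gram matrix through its whitened variances. It is greatest when $v_j\asymp\Gamma_{jj}$, and it disappears for $G^-$ in Example 1.

The results have three limitations.

First, the lower bounds hold in the worst case over designs, and they require validity under every rule. Shorter intervals may exist on a particular design, or for a method tailored to one rule, as TwinPoSI is.

Second, the constants are conservative, and we report no numerical study. With $\gamma=q/2$, the expansion in (5) is smaller than the Bonferroni-type quantity $\sigma r_m\sqrt{\Gamma_{jj}}$ only when $m>4v_j/(q\Gamma_{jj})$.

Third, the errors are Gaussian with known variance. If an estimate satisfies $\mathbb P(\hat\sigma<\sigma)\le\alpha'$, using it in (5) adds at most $\alpha'$ to the FCR bound. Non-Gaussian errors are not treated here.

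Natural further questions are the sharp constant in Theorem 3 and the optimal lengths when only some selected coefficients are reported.

## Appendix A: Proof of Theorem 1

In all proofs we take $\sigma=1$, by rescaling. We use two standard facts.

- For $0<x\le1/4$, $z_{1-x}\asymp\sqrt{\log(1/x)}$.
- A binomial variable with integer mean is at least its mean with probability at least $1/2$ (Kaas and Buhrman, 1980).

**Upper bounds.** Let $P_M$ be the projection onto the span of $X_M$, and put $W=\max_{|M|=m}\|P_MZ\|^2$. Since $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$, we have $\mathbb Ee^{W/4}\le e^{mL}2^{m/2}$. Jensen's and Markov's inequalities give
$$\mathbb EW\le6mL,\qquad \mathbb P(W>10mL)\le e^{-m}\le q .$$
As $|t_{j,M}|\le\|P_MZ\|$, it follows that $K^*\le\sqrt{10mL}$.

Next, rescale $X$ so that the eigenvalues of every $G=G_M$ with $|M|=m$ lie in $[1,\kappa]$. Let $\xi_j=X_j^\top Z/\|X_j\|$ and $w=G^{-1/2}X_M^\top Z$, so that $\|w\|=\|P_MZ\|$. Then
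$$(t_{j,M})_{j\in M}=AG^{-1/2}w,\qquad \xi_M=B^{-1}G^{1/2}w,$$
where $A=\operatorname{diag}((G^{-1})_{jj}^{-1/2})$ and $B=\operatorname{diag}(G_{jj}^{1/2})$.

The matrices $A$, $B$ and $G^{1/2}$ have spectra in $[1,\sqrt\kappa]$. Hence $AG^{-1/2}$ and $B^{-1}G^{1/2}$ are each within $2(\sqrt\kappa-1)$ of $I$ in operator norm. For $z,s>0$, every $M$ therefore satisfies
$$|\{j\in M:|t_{j,M}|>z+s\}|\le|\{j\le p:|\xi_j|>z\}|+\frac{16(\sqrt\kappa-1)^2W}{s^2}.$$
Choose $z=z_{1-qm/(4p)}$ and $s=14(\sqrt\kappa-1)\sqrt{L/q}$, letting $s\downarrow0$ if $\kappa=1$. Each term on the right has expectation at most $qm/2$. This proves the upper bound in (3). Together with $K^*\le\sqrt{10mL}$, it gives the upper bound in (2).

**First lower bound.** Take $X=I_p$ and $k=\lfloor2qm\rfloor+1$, so that $k\le3qm\le m$. With probability at least $1/2$, at least $k$ of the $|Z_j|$ exceed $z_{1-k/(2p)}$. At this threshold, the expectation defining $K(X,m,q)$ is at least $k/(2m)>q$. Thus $K^*\ge z_{1-3qm/(2p)}$.

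**Second lower bound.** Now let $k=\lfloor4qm\rfloor+1$, so that $4qm<k\le5qm\le m/2$. Put
$$\rho=\min\{\kappa^{1/4}-1,1\},\qquad \eta^{-2}=\min\{\kappa/(1+\rho)^4,\ k\}\ge1 ,$$
with $\eta>0$. Considering $\kappa\le16$ and $\kappa>16$ separately gives
$$\rho/\eta\ge\tfrac14\min\{\sqrt\kappa-1,\sqrt k\}. \tag{8}$$
With $u=k^{-1/2}\mathbf 1_k$ and $F=I_k-(1-\eta)uu^\top$, define
$$X=\begin{pmatrix}F&\rho m^{-1/2}u\mathbf 1_{p-k}^\top\\0&I_{p-k}\end{pmatrix}.$$

Take the first $k$ columns and at most $m$ others. After zero rows are deleted, the resulting matrix factors as
$$\begin{pmatrix}I&E\\0&I\end{pmatrix}\begin{pmatrix}F&0\\0&I\end{pmatrix},\qquad\|E\|\le\rho .$$
Its singular values lie in $[\eta/(1+\rho),1+\rho]$, and so do those of any subset of its columns. Hence $X$ satisfies the sparse Riesz condition with ratio $(1+\rho)^4\eta^{-2}\le\kappa$.

Let $J$ index the $m-k$ largest values among $Z_{k+1},\dots,Z_p$, and take $M=\{1,\dots,k\}\cup J$. For $j\le k$, block inversion gives
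$$\hat\beta_{j,M}-\beta_{j,M}^\dagger=(F^{-1}Z_{1:k})_j-\frac{\rho}{\eta\sqrt{km}}\sum_{l\in J}Z_l,\qquad (G_M^{-1})_{jj}\le1+\frac2{k\eta^2}\le3 .$$

Let $z_*=z_{1-(m-k)/(p-k)}$. Then $z_*\ge z_{1-m/p}\gtrsim\sqrt L$. With probability at least $1/2$, every $Z_l$ with $l\in J$ exceeds $z_*$. Independently, $(F^{-1}Z_{1:k})_j\le0$ with probability $1/2$. So each $j\le k$ satisfies
$$|t_{j,M}|\ge\frac{\rho z_*}{2\sqrt3\,\eta}\sqrt{\frac mk}$$
with probability at least $1/4$.

Since $k/(4m)>q$, the constant $K(X,m,q)$ is at least this value. By (8) and $k\le5qm$, the value is at least an absolute constant times the second term of (2). The two lower bounds together complete the proof. ∎

## Appendix B: Proof of Lemma 1

The set of diagonal matrices with $0\preceq D\preceq G$ is compact and convex, and it contains a strictly feasible multiple of $I$. The function $\log\det D$ is strictly concave and tends to $-\infty$ at singular matrices. Thus the maximizer exists and is unique.

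Part (a) follows from $\Gamma\preceq D^{-1}$.

By strict feasibility, the Karush–Kuhn–Tucker conditions provide $Q\succeq0$ with
$$Q_{jj}=1/D_{jj},\qquad (G-D)Q=0 .$$
Hence $Q=\Gamma DQ$, and $Y=D^{1/2}QD^{1/2}$ satisfies (b).

For any feasible $D'$,
$$\sum_jD'_{jj}v_j=\operatorname{tr}(D'Q)\le\operatorname{tr}(GQ)=\operatorname{tr}(DQ)=m .$$
Since $\Gamma\preceq\lambda_{\max}(R)\operatorname{diag}(\Gamma)$, the choice $D'_{jj}=1/(\lambda_{\max}(R)\Gamma_{jj})$ is feasible. This gives the first inequality in (c). The second follows from $\operatorname{tr}R=m$ and $\lambda_{\max}(R)\le\lambda_{\max}(\Gamma)/\min_j\Gamma_{jj}$. ∎

## Appendix C: Proof of Theorem 2

The proof combines a union bound over models with Gaussian concentration. Bounding selection bias by the information spent on selection is also the theme of Russo and Zou (2016).

We use the Gaussian isoperimetric inequality (Borell, 1975): if $\mathcal A\subseteq\mathbb R^n$ is closed and $\mathbb P(Z\in\mathcal A)\ge1/2$, then
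$$\mathbb P\{\operatorname{dist}(Z,\mathcal A)>r\}\le1-\Phi(r)\le e^{-r^2/2}.$$

Fix a model $M$ of size $m$. Let $b(x)=G_M^{-1}X_M^\top x$, so that $\hat\beta_M-\beta^\dagger_M=b(Z)$. Define the closed set
$$\mathcal A_M=\left\{x:\ \left|\{j\in M:|b_j(x)|>z_{1-\gamma/8}\sqrt{\Gamma_{jj}}\}\right|\le\gamma m/2\right\}.$$
At $x=Z$, the count in this definition has expectation $\gamma m/4$. Markov's inequality gives $\mathbb P(Z\in\mathcal A_M)\ge1/2$. Therefore
$$\mathbb P\{\operatorname{dist}(Z,\mathcal A_M)>r_{|M|}\text{ for some }M\}\le\sum_{m\ge1}\frac{\alpha}{m(m+1)}=\alpha .$$

On the complementary event, for each $M$ we can write $Z=x+h$ with $x\in\mathcal A_M$ and $\|h\|\le r_m$. Every diagonal $D'$ with $0\prec D'\preceq G_M$ satisfies
$$\sum_{j\in M}D'_{jj}b_j(h)^2\le b(h)^\top G_Mb(h)=\|P_Mh\|^2\le r_m^2 .$$
So at most $\gamma m/2$ indices have $|b_j(h)|>r_m\sqrt{2/(\gamma mD'_{jj})}$.

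At most $\gamma m/2$ further indices are exceptional for $x$. Since $b(Z)=b(x)+b(h)$, all remaining intervals cover their targets. The noncoverage fraction is thus at most $\gamma$ on this event and at most one elsewhere, which gives the FCR bound. ∎

## Appendix D: Proof of Theorem 3

We use two familiar devices. One is a Gaussian vector drawn from a semidefinite dual solution, as in randomized rounding (Goemans and Williamson, 1995). The other is the exchangeability of a parameter with a posterior draw, known as the Nishimori identity.

Write $D=D(G)$, take $H$ and $Y$ from Lemma 1, and let $\circ$ denote the entrywise product.

**Step 1: the design.** Let $k=\operatorname{rank}(G-D)$, and choose a $k\times m$ matrix $C$ with $C^\top C=G-D$. Work in $\mathbb R^k\oplus(\mathbb R^d)^m$.

For each $i\le m$ and $s\in\{-1,1\}^d$, create a column with three parts:

- the $i$th column of $C$ in the first summand;
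- the vector $\sqrt{D_{ii}/d}\,s$ in the $i$th copy of $\mathbb R^d$;
- zeros elsewhere.

Sums and differences of the columns for $s$ and $-s$ show that these $m2^d$ columns span the whole space. Every mean in this space therefore has the form $X\beta^*$.

Pad the matrix with zero rows and columns to size $n\times p$. The added responses have mean zero and can be treated as part of the procedure's independent randomization.

A sign array $a=(a_1,\dots,a_m)\in(\{-1,1\}^d)^m$ specifies a model with one column for each $i$. Call its design matrix $X_a$. For two arrays,
$$X_{a'}^\top X_a=G-D+D\operatorname{diag}(o),\qquad o_i=a_i^\top a_i'/d. \tag{9}$$
In particular, $X_a^\top X_a=G$.

**Step 2: a prior and a selection rule.** Let $\tau=\epsilon/4\le1/4$. Draw independently $g\sim\mathcal N(0,Y)$, a uniform array $a$, and $\nu\sim\mathcal N(0,I_{k+md})$. Each $g_j$ is standard normal, and $Hg=g$ almost surely. Set
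$$\beta_i=\tau\sqrt{dv_i}\,g_i,\qquad \mu=X_a\beta+\nu,\qquad y=\mu+Z .$$
Let $(a',\mu')$ be a conditionally independent draw from the law of $(a,\mu)$ given $(g,y)$. For fixed $g$, choosing the model $a'$ is a selection rule. Define
$$T=G^{-1}X_{a'}^\top\mu,\qquad T'=G^{-1}X_{a'}^\top\mu'.$$

Condition on $(g,\mu)$ and apply universal validity to this rule. The intervals $\mathrm{CI}_{j,a'}$ miss $T_j$ for an expected fraction at most $q$ of the indices.

Next condition on $(g,a,\mu)$ and apply universal validity to the constant rule $a$. Since $(y,a,\mu)$ and $(y,a',\mu')$ have the same law, the intervals $\mathrm{CI}_{j,a'}$ also miss $T_j'$ for an expected fraction at most $q$.

An interval containing both values has length at least $|T_j'-T_j|$. It therefore suffices to prove
$$\frac1m\sum_{j=1}^m\mathbb P(|U_j|<\tau^4)\le\epsilon,\qquad U_j=\frac{T_j'-T_j}{\sqrt{dv_j}}. \tag{10}$$
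Indeed, (10) gives (7) on average over $(g,\mu)$, and hence for some fixed $(g,\mu)$.

**Step 3: the law of $U$.** Given $(g,y,a,a')$, the vectors $\mu$ and $\mu'$ are independent Gaussians. Their means are $(y+X_a\beta)/2$ and $(y+X_{a'}\beta)/2$, and each has covariance $I/2$. Thus
$$\mu'-\mu\sim\mathcal N\left(\tfrac12(X_{a'}-X_a)\beta,\ I\right).$$
By (9), $X_{a'}^\top(X_{a'}-X_a)=D\operatorname{diag}(\mathbf 1-o)$. Using $Hg=g$ and $H_{jj}=\Gamma_{jj}/v_j$, we obtain
$$U_j=\frac\tau2g_j+e_j,\qquad e_j=\zeta_j-\frac\tau2[H(o\circ g)]_j, \tag{11}$$
where $\zeta_j\sim\mathcal N(0,H_{jj}/d)$ is independent of $(g,o)$.

Given $g$, coordinate $l$ of block $i$ of $y$ equals $\tau g_ia_{il}$ plus independent $\mathcal N(0,2)$ noise. The first summand of $y$ does not involve $a$. The products $a_{il}a'_{il}$ are therefore conditionally independent, with means
$$\rho_i=\mathbb E_\xi\tanh(\theta_i^2+\theta_i\xi),\qquad \theta_i=\tau|g_i|/\sqrt2,\quad \xi\sim\mathcal N(0,1).$$
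Since $\tanh$ is odd and 1-Lipschitz, $|\rho_i|\le\theta_i^2$. Hence, given $g$, the $o_i$ are independent and
$$|\mathbb E(o_i\mid g)|=|\rho_i|\le\tau^2g_i^2/2,\qquad \operatorname{Var}(o_i\mid g)\le1/d. \tag{12}$$

**Step 4: anticoncentration.** Let $J=\{j:H_{jj}/d<\tau^6\}$.

For $j\notin J$, the term $\zeta_j$ has standard deviation at least $\tau^3$. Thus
$$\mathbb P(|U_j|<\tau^4)\le2\tau/\sqrt{2\pi}\le0.8\tau .$$

For $j\in J$, equations (11) and (12), together with $\sum_iH_{ji}^2\le H_{jj}$, give
$$\mathbb Ee_j^2\le\left(1+\frac{\tau^2}4\right)\frac{H_{jj}}d+\frac{\tau^2}4\,\mathbb E[H(\rho\circ g)]_j^2 .$$
Because $\|H\|\le1$ and $\mathbb Eg_i^6=15$, we have $\mathbb E\|H(\rho\circ g)\|^2\le15m\tau^4/4$. Consequently,
$$\frac1m\sum_{j\in J}\mathbb Ee_j^2\le\left(1+\frac1{64}+\frac{15}{16}\right)\tau^6\le2\tau^6,
\qquad
\frac1m\sum_{j\in J}\mathbb P(|e_j|>\tau^2)\le2\tau^2 .$$
If $|e_j|\le\tau^2$ and $|U_j|<\tau^4$, then (11) forces $|g_j|<4\tau$. That event has probability at most $3.2\tau$.

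Combining the two cases, the left side of (10) is at most $3.2\tau+2\tau^2\le4\tau=\epsilon$. ∎
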